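# A sequential semidefinite programming algorithm with complexity exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for nonconvex semidefinite programs that solves one linear semidefinite program per iteration. Suppose that, near a level set of the constraint violation, the data and their first two derivatives are bounded and the second derivatives are Lipschitz. The algorithm then stops after $O(\varepsilon^{-3/2}\log^{3/2}(1/\varepsilon))$ iterations, with a constant polynomial in the dimensions and the bounds. It returns an $\varepsilon$-Fritz John point or an $\varepsilon$-stationary point of the violation. From a feasible start, a uniform Mangasarian–Fromovitz condition makes the output an approximate KKT point. We also prove that the exponent 3/2 is optimal for the running time, even for quadratic data. This lower bound assumes the randomized strong exponential time hypothesis, indistinguishability obfuscation and injective pseudorandom generators.

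**Mathematical subject classification:** 90C22, 90C30, 90C55, 90C60.

**Key words:** nonlinear semidefinite programming, sequential semidefinite programming, worst-case complexity.

## 1 Introduction

This paper concerns the cost of computing approximate critical points of the nonlinear semidefinite program

$$\min_{x\in\mathbb R^n}\{f(x);\ h(x)=0,\ G(x)\preceq0\}. \tag{P}$$

Here $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$ and $G:\mathbb R^n\to S^m$ are of class $C^2$, and $S^m$ is the space of symmetric matrices of order $m\ge1$. No convexity is assumed.

Sequential semidefinite programming (SSDP) was introduced by Fares, Noll and Apkarian [10]. Correa and Ramírez [6] globalized it with a line search, and Gómez and Ramírez [12] with a filter. The last paper proves convergence under the Mangasarian–Fromovitz constraint qualification (MFCQ), without a rate. Its Remark 17 points out that the subproblem becomes intractable when the Hessian model is indefinite, and its experiments use the identity matrix. Convex Hessian models can also destroy fast local convergence [7]. We ask how much second derivatives can reduce the total work when every subproblem has to be tractable.

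Without constraints, cubic regularization improves the iteration count from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ [21]. With nonlinear constraints, first-order convex subproblems give $\varepsilon^{-2}$ when the penalty parameter stays bounded [4]. The order $\varepsilon^{-3/2}$ is available as an evaluation count if subproblems with the original constraints are free [20]. It is also obtained when the dual tolerance is looser than the primal one [5].

With tractable subproblems, Dvurechensky and Staudigl [9] and He and Lu [15] reach $\varepsilon^{-3/2}$ for *affine* conic constraints. For equality constraints alone, see Dimou and O'Neill [8] and their references.

For nonlinear inequalities, the closest result we know is that of Hinder and Ye [16]. From a strictly feasible start, they find a Fritz John point of a problem with scalar inequalities in $O(\varepsilon^{-7/4})$ trust region steps. Their normalization of the multipliers differs somewhat from ours. Nonlinear conic problems are studied in [1, 14], where the goal is second-order stationarity and the exponents are larger.

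We prove two results.

* Under the smoothness hypothesis (H) of Section 4, an SSDP algorithm with convex subproblems attains the exponent $3/2$ for (P), up to a logarithmic factor (Theorem 9). It needs neither a feasible start nor a constraint qualification. With a feasible start and uniform MFCQ, it returns an approximate KKT point (Corollary 10).
* Under the complexity assumptions (C1) and (C2) of Section 5, no algorithm finds such a point in time $\mathrm{poly}(\text{input length})\cdot\varepsilon^{-3/2+\beta}$ with $\beta>0$. This holds even for quadratic data with uniform MFCQ and a known feasible point (Theorem 16).

The oracle bound of Carmon, Duchi, Hinder and Sidford [3] does not imply the second result, because its dimension grows with $1/\varepsilon$.

The algorithm uses Shor's lifting [23], in primal–dual space and with a bound on the operator norm of the lifted matrix. The main new ingredient is a merit function that contains the sum of the negative eigenvalues of the KKT matrix. For this function the lifted subproblem is an *upper* model, so its solution needs no rounding. The moving target for $f$ is taken from Cartis, Gould and Toint [5].

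Section 2 fixes the notation and the stopping criteria. Section 3 states the algorithm and Section 4 analyses it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

We write $A\cdot B=\operatorname{tr}(AB)$, and $A=A_+-A_-$ for the decomposition into positive and negative parts. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ the operator norm. Derivatives are measured as multilinear maps. The constraint violation is

$$\theta(x)=\|(h(x),G(x)_+)\|=\max\{\lambda^\top h(x)+Y\cdot G(x):\ Y\succeq0,\ \|(\lambda,Y)\|\le1\}.$$

**Definition 1.** For $y_0\ge0$, $\lambda\in\mathbb R^p$ and $Y\succeq0$, consider the conditions

$$\|y_0\nabla f(x)+Dh(x)^\top\lambda+DG(x)^\top Y\|\le\varepsilon, \tag{1}$$

$$\theta(x)\le\varepsilon,\qquad |Y\cdot G(x)|\le\varepsilon. \tag{2}$$

The point $x$ is

* *$\varepsilon$-critical* if (1) and (2) hold with $y_0=1$;
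* an *$\varepsilon$-Fritz John point* if they hold with $\|(y_0,\lambda,Y)\|=1$;
* an *infeasible $\varepsilon$-stationary point* if $\theta(x)>\varepsilon$ and (1) holds with $y_0=0$, $\|(\lambda,Y)\|=1$ and $\lambda^\top h(x)+Y\cdot G(x)\ge\theta(x)-\varepsilon$.

In the last case, every step $d$ violates the linearized constraints by at least $\theta(x)-\varepsilon(1+\|d\|)$.

We say that *uniform MFCQ* holds with constant $M\ge1$ if

$$\|(\lambda,Y)\|\le M\big(\|Dh(x)^\top\lambda+DG(x)^\top Y\|+|Y\cdot G(x)|\big) \tag{3}$$

whenever $\theta(x)\le1/M$ and $Y\succeq0$. At a feasible point, MFCQ says that the right side vanishes only for $(\lambda,Y)=0$. Hence (3) holds for large $M$ if MFCQ holds on the feasible set and $\{\theta\le\theta_0\}$ is compact for some $\theta_0>0$.

**Lemma 2.** *Suppose that (3) holds, $\|\nabla f(x)\|\le M$ and $\varepsilon\le1/(4M)$. If $x$ is an $\varepsilon$-Fritz John point, then it is $4M^2\varepsilon$-critical.*

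*Proof.* We have $1\le y_0+\|(\lambda,Y)\|\le(1+M^2)y_0+2M\varepsilon$, so $y_0\ge1/(4M^2)$. Divide the multipliers by $y_0$. □

For symmetric matrices of order at most $\nu$ we shall use

$$-\operatorname{tr}K_-=\min_{0\preceq\Sigma\preceq I}K\cdot\Sigma,\qquad|\operatorname{tr}K_--\operatorname{tr}K'_-|\le\nu\|K-K'\|_{op}. \tag{4}$$

**Lemma 3.** *Every derivative of the matrix exponential at a symmetric matrix $W$ has norm at most $\|e^W\|_{op}$, and $D\exp(W)$ is self-adjoint. If $\|D\exp(W)Z-2\delta I\|\le\delta$, then $\delta e^{-W}\preceq Z\preceq3\delta e^{-W}$.*

*Proof.* By Duhamel's formula, the $j$th derivative in the directions $H_1,\dots,H_j$ is an average of products $e^{s_0W}H_{i_1}e^{s_1W}\cdots H_{i_j}e^{s_jW}$, with $s_i\ge0$ and $\sum s_i=1$. This gives the first sentence. With $S=e^W$, the inverse of $D\exp(W)$ is

$$H\mapsto\int_0^\infty(S+sI)^{-1}H(S+sI)^{-1}\,ds.$$

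This map preserves the semidefinite order and sends $I$ to $S^{-1}$. □

## 3 The Lifted-SSDP Algorithm

The input consists of a point $x_0$, a bound $M\ge1$ on the data, and $\varepsilon\in(0,1/M]$. Choose $\delta\in(0,1)$ so that

$$\gamma:=2(m+1)\delta\log(7M/\delta)\in[\varepsilon/40,\ \varepsilon/20],$$

and put

$$\nu=n+p+m(m+1)+2,\quad L=100M,\quad r=\sqrt{\frac{\delta}{10\nu L}},\quad\kappa=\nu Lr,\quad\Delta=\nu Lr^3.$$

These choices imply

$$\delta\le\frac1{150M},\qquad r\le\frac1{300M},\qquad13(m+1)\delta\le\gamma\le\frac1{20}. \tag{5}$$

The algorithm has a *restoration phase*, in which $F=G$, and an *optimality phase*, in which $F=\operatorname{diag}(f-t,G)$ for a target value $t$. The iterate is $z=(x,W)$, where $W$ is symmetric with the block structure of $F$. Define

$$c(z)=\big(h(x),\,F(x)+e^W\big),\qquad\Theta(z)=\|c(z)\|-2\delta\operatorname{tr}W,$$

$$\mathcal L(z,y)=y^\top c(z)-2\delta\operatorname{tr}W.$$

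We identify symmetric matrices with vectors through an orthonormal basis. The Hessian of $\mathcal L$ in $(z,y)$ is the KKT matrix

$$K(z,y)=\begin{pmatrix}\nabla^2_{zz}\mathcal L(z,y)&Dc(z)^\top\\ Dc(z)&0\end{pmatrix}.$$

It has order at most $\nu$, is affine in $y$, and does not depend on $t$.

Let $\zeta=(d,\eta)$ be partitioned like $(z,y)$. The subproblem at $z$ is

$$\min_{\zeta\zeta^\top\preceq X\preceq I}\ \ \max_{\|y\|\le1,\ \|w\|\le1}\ \mathcal M(\zeta,X;y,w), \tag{6}$$

where

$$\mathcal M(\zeta,X;y,w)=\mathcal L(z,y)+r\,\nabla_z\mathcal L(z,y+rw)^\top d+\tfrac{r^2}2K(z,y)\cdot X.$$

The function $\mathcal M$ is affine in $(\zeta,X)$ and affine in $(y,w)$. The inner maximum is an affine function plus two norms of affine maps. The constraint $\zeta\zeta^\top\preceq X$ is a linear matrix inequality by the Schur complement. Thus (6) is a linear semidefinite program.

We write $\overline V(\zeta,X)$ for the maximum of $\mathcal M$ over the feasible $(y,w)$, and $\underline V(y,w)$ for its minimum over the feasible $(\zeta,X)$.

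**Lifted-SSDP Algorithm**

**Step 0.** Set $x=x_0$ and $W=\log(G(x_0)_-+\delta I)$. Begin the restoration phase.

**Step 1.** If $\Theta(z)>2\gamma$, go to Step 2. Otherwise do the following and repeat Step 1.

* In the restoration phase, set $t=f(x)+1$ and $W\leftarrow\operatorname{diag}(0,W)$, and begin the optimality phase.
* In the optimality phase, set $t\leftarrow t-\delta$.

**Step 2.** Find feasible pairs $(\zeta,X)$ and $(y,w)$ for (6) with $\overline V(\zeta,X)-\underline V(y,w)\le\Delta/2$.

**Step 3.** Put $g=(\nabla_z\mathcal L(z,y+rw),0)$. Let $e_i$ be orthonormal eigenvectors of $K(z,y)$, with eigenvalues $k_i$. Set

$$s=-\sum_{k_i>\kappa}\frac{e_i^\top g}{k_i}\,e_i,\qquad(z^+,y^+)=(z,y+rw)+s.$$

If $\|s\|\le3r$ and $y^+\ne0$, read $(y_0,\lambda,Y)$ from the blocks of $y^+/\|y^+\|$, with $y_0=0$ in the restoration phase. STOP if these multipliers show that $x^+$ is an $\varepsilon$-Fritz John point or an infeasible $\varepsilon$-stationary point.

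**Step 4.** Set $z\leftarrow z+rd$ and go to Step 1.

**Remark 4.** Every step is accepted. The analysis uses the merit function

$$\Phi(z)=\max_{\|y\|\le1}A(z,y),\qquad A(z,y)=\mathcal L(z,y)-\tfrac{r^2}2\operatorname{tr}K(z,y)_-,$$

which the algorithm never evaluates. The Newton step $s$ serves only to produce the output.

## 4 Convergence results

Throughout this section we assume the following.

**(H)** On the set of points within distance 1 of $\{x:\theta(x)\le\theta(x_0)+1\}$, the maps $f,h,G$ and their first two derivatives are bounded by $M$, and their second derivatives are $M$-Lipschitz.

A suitable $M$ exists if this level set is compact and the data are of class $C^3$. Call $z$ *admissible* if $\|c(z)\|\le\theta(x_0)+1$ and, in the optimality phase, $-M-2\le t\le M+1$.

**Lemma 5.** *Let $z$ be admissible. On the set $\{\|z'-z\|\le1,\ \|y\|\le2\}$, the map $c$ is $23M$-Lipschitz, and $K$ is bounded by $L$ and $L$-Lipschitz in the operator norm. Moreover,*

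$$\theta(x)\le\|c(z)\|\le\min\{3M,\ \Theta(z)+\gamma\},\qquad\Phi(z)\le\Theta(z)\le\Phi(z)+\delta/20. \tag{7}$$

*Proof.* Since $e^W\succ0$, we have $\theta(x)\le\|c(z)\|\le\theta(x_0)+1\le3M$. Thus (H) applies and $\|F(x)\|_{op}\le4M$, so $e^W\preceq7MI$. This gives $2\delta\operatorname{tr}W\le\gamma$.

By Lemma 3, the derivatives of the exponential are at most $20M$ on the unit ball around $W$. The first two derivatives of $c$, and the Lipschitz constant of the second, are therefore at most $23M$. The claims about $K$ follow. Finally, $0\le\frac{r^2}2\operatorname{tr}K_-\le\nu Lr^2/2=\delta/20$. □

The next lemma shows that (6) is an upper model of $\Phi$, whatever the rank of $X$.

**Lemma 6.** *If $z$ is admissible and $\zeta\zeta^\top\preceq X\preceq I$, then $\Phi(z+rd)\le\overline V(\zeta,X)+\frac23\Delta$.*

*Proof.* The constraints imply $\|\zeta\|\le1$ and $0\preceq X-\zeta\zeta^\top\preceq I$. Fix $y$ with $\|y\|\le1$ and put $K=K(z,y)$. By (4),

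$$-\operatorname{tr}K(z+rd,y)_-\le K\cdot X-\zeta^\top K\zeta+\nu Lr.$$

Taylor's formula gives

$$\mathcal L(z+rd,y)\le\mathcal L(z,y)+r\nabla_z\mathcal L(z,y)^\top d+\tfrac{r^2}2d^\top\nabla^2_{zz}\mathcal L(z,y)d+\tfrac16Lr^3.$$

Now $\zeta^\top K\zeta=d^\top\nabla^2_{zz}\mathcal L(z,y)d+2\eta^\top Dc(z)d$. When we add $r^2/2$ times the first inequality to the second, the terms quadratic in $d$ cancel. Also

$$r\nabla_z\mathcal L(z,y)^\top d-r^2\eta^\top Dc(z)d=r\nabla_z\mathcal L(z,y-r\eta)^\top d.$$

Hence $A(z+rd,y)\le\mathcal M(\zeta,X;y,-\eta)+\frac23\Delta$. Maximize over $y$. □

If the model predicts little decrease, one truncated Newton step gives a stationary point.

**Lemma 7.** *Let $z$ be admissible, and suppose that $\underline V(y,w)\ge\Phi(z)-2\Delta$ in Step 2. Then $\|s\|\le\frac52r$ and*

$$\|\nabla_z\mathcal L(z^+,y^+)\|\le\delta,\qquad\|c(z^+)-c(z)\|\le\delta,\qquad y^\top c(z)\ge\|c(z)\|-\delta.$$

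*Proof.* Put $K=K(z,y)$. Let $U_0,U_1,U_2$ be its spectral subspaces for $(-\infty,0]$, $(0,\kappa]$ and $(\kappa,\infty)$. Write $g=g_0+g_1+g_2$ accordingly, and let $\Pi_0$ be the orthogonal projector onto $U_0$. Then $K\cdot\Pi_0=-\operatorname{tr}K_-$. Since $A(z,y)\le\Phi(z)$, every feasible pair $(\zeta',X')$ satisfies

$$r\,g^\top\zeta'+\tfrac{r^2}2K\cdot(X'-\Pi_0)=\mathcal M(\zeta',X';y,w)-A(z,y)\ge-2\Delta=-2\kappa r^2. \tag{8}$$

For $\zeta'\in U_0$ with $\|\zeta'\|\le1$, the choice $X'=\Pi_0$ is feasible. This yields $\|g_0\|\le2\kappa r$.

For $\zeta'\in U_1\oplus U_2$ with $\|\zeta'\|\le1$, the choice $X'=\Pi_0+\zeta'\zeta'^\top$ is feasible. This yields

$$-g^\top\zeta'\le2\kappa r+\tfrac r2\zeta'^\top K\zeta'. \tag{9}$$

Taking $\zeta'\in U_1$ gives $\|g_1\|\le\frac52\kappa r$.

We have $Ks=-g_2$ and $s^\top Ks\ge\kappa\|s\|^2$. If $s\ne0$, we may therefore take $\zeta'=s\sqrt{\kappa/(s^\top Ks)}$ in (9), and obtain

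$$\kappa\|s\|\le\sqrt{\kappa\,s^\top Ks}\le\tfrac52\kappa r.$$

The displacement from $(z,y)$ to $(z^+,y^+)$ is $s+(0,rw)$, of norm at most $\frac72r$. Furthermore,

$$\nabla\mathcal L(z,y)+K\big(s+(0,rw)\big)=(0,c(z))+g_0+g_1.$$

Consequently,

$$\|\nabla\mathcal L(z^+,y^+)-(0,c(z))\|\le3.3\,\kappa r+\tfrac L2\big(\tfrac72r\big)^2\le9.5\,\nu Lr^2<\delta.$$

As $\nabla_y\mathcal L=c$, this proves the first two estimates.

Finally, $A(z,y)=\mathcal M(0,\Pi_0;y,w)\ge\Phi(z)-2\Delta$. With (7), this gives $y^\top c(z)\ge\|c(z)\|-\delta/20-2\Delta$. Since $\Delta=\delta r/10$, the third estimate follows. □

**Lemma 8.** *Suppose that the hypotheses of Lemma 7 hold. In the optimality phase, suppose also that $\|c(z)\|\le4\gamma$. Then the algorithm stops at Step 3.*

*Proof.* Write $c=c(z)$ and $S=e^{W^+}$, and let $Z$ be the matrix block of $y^+$. Lemma 3, applied to the $W$-component of $\nabla_z\mathcal L(z^+,y^+)$, gives

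$$\delta S^{-1}\preceq Z\preceq3\delta S^{-1}. \tag{10}$$

Thus the multipliers have the required signs.

We next bound $y^+$ away from zero. Since $\|Z\|\le2$, we have $S\succeq(\delta/2)I$, and hence $e^W\succeq(\delta/3)I$. Therefore $-2\delta\operatorname{tr}W\le\gamma$. Step 2 is reached only when $\Theta(z)>2\gamma$, so $\|c\|>\gamma\ge26\delta$.

Put $u=c/\|c\|$. Lemma 7 gives $\|y-u\|^2\le2\delta/\|c\|$. Using $\|c\|\le3M$, we get

$$\|y^+-u\|^2\le\frac{4\delta}{\|c\|}+25r^2\le\frac{5\delta}{\|c\|}<\frac14.$$

Hence $\|y^+\|\ge1/2$, and $\hat y=y^+/\|y^+\|$ satisfies (1) with right side $2\delta$. Let $S_G$ be the block of $S$ that belongs to $G$. By (10), $0\le Y\cdot S_G\le6m\delta$.

In the optimality phase, $\theta(x^+)\le\|c(z^+)\|\le5\gamma$ and $|Y\cdot G(x^+)|\le5\gamma+6m\delta\le6\gamma$. So (2) holds.

In the restoration phase, $\|\hat y-u\|\le2\|y^+-u\|$ gives

$$\hat y^\top c=\|c\|\big(1-\tfrac12\|\hat y-u\|^2\big)\ge\|c\|-10\delta.$$

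It follows that

$$\lambda^\top h(x^+)+Y\cdot G(x^+)=\hat y^\top c(z^+)-Y\cdot S\ge\|c(z^+)\|-(12+6m)\delta\ge\theta(x^+)-\gamma.$$

If $\theta(x^+)>\varepsilon$, then $x^+$ is an infeasible $\varepsilon$-stationary point. Otherwise $-\gamma\le Y\cdot G(x^+)\le\theta(x^+)\le\varepsilon$, and (2) holds. □

We can now prove the main theorem.

**Theorem 9.** *Assume (H) and $0<\varepsilon\le1/M$. The Lifted-SSDP algorithm stops after at most*

$$1+\frac{22M}{\Delta}=O\!\left(\sqrt\nu\,\Big(\frac{mM}{\varepsilon}\log\frac{2mM}{\varepsilon}\Big)^{3/2}\right)$$

*subproblems and $5M/\delta$ updates of $t$. The implied constant is absolute. One of the following occurs:*

1. *The restoration phase returns an infeasible $\varepsilon$-stationary point.*
2. *The algorithm returns an $\varepsilon$-Fritz John point of (P).*

*If $x_0$ is feasible, the second case occurs.*

*Proof.* We show by induction that every iterate is admissible and satisfies

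$$\Phi(z)\le\begin{cases}\theta(x_0)+2\gamma&\text{in the restoration phase,}\\ 2\gamma+\delta&\text{in the optimality phase.}\end{cases} \tag{11}$$

By (7), these bounds imply $\|c(z)\|\le\theta(x_0)+4\gamma$ and $\|c(z)\|\le4\gamma$, respectively.

Initially $\|c(z)\|\le\theta(x_0)+\sqrt m\,\delta$ and $-2\delta\operatorname{tr}W\le\gamma$. Thus $\Theta(z)\le\theta(x_0)+2\gamma$, and (11) holds. If $x_0$ is feasible, the restoration phase ends at once.

The change of phase leaves $\|c\|$ and $\Theta$ unchanged, so (11) still holds after it.

Before an update of $t$, we have $t\ge f(x)-\|c(z)\|\ge-M-1$. The update increases each of $\|c\|$, $\Theta$ and $\Phi$ by at most $\delta$. It therefore preserves admissibility and (11).

If Step 4 is reached, Lemma 8 shows that $\underline V(y,w)<\Phi(z)-2\Delta$. Step 2 and Lemma 6 then give

$$\Phi(z+rd)\le\Phi(z)-\Delta/2.$$

The step changes $c$ by at most $23Mr<1/2$, so the new point is admissible. This completes the induction.

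In the restoration phase, $-1\le\Phi\le3M$. In the optimality phase, $\Phi+t$ never increases and stays in $[-M-3,M+2]$. Step 4 is therefore executed at most $(4M+7M)/(\Delta/2)$ times. The range of $t$ has length at most $5M$. Finally,

$$\Delta=\frac{\delta^{3/2}}{10\sqrt{1000\,\nu M}},\qquad\frac1\delta=O\Big(\frac m\varepsilon\log\frac{2mM}\varepsilon\Big).\qquad\square$$

**Corollary 10.** *Assume (H) and (3), and let $x_0$ be feasible. For $\varepsilon\le1$, the algorithm run with tolerance $\varepsilon/(4M^2)$ returns an $\varepsilon$-critical point after $\mathrm{poly}(\nu,M)\,\varepsilon^{-3/2}\log^{3/2}(2/\varepsilon)$ subproblems.*

*Proof.* Combine Theorem 9 with Lemma 2. □

**Remark 11.** Problem (6) is a bi-affine saddle problem on convex bodies with explicit inscribed and circumscribed balls. Step 2 thus takes time polynomial in $\nu$ and $\log(M/\varepsilon)$, by the ellipsoid method [13]. Step 3 needs one spectral decomposition, which may be that of a nearby matrix.

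In the setting of Corollary 10, the descent and stopping estimates have margins of at least a fixed power of $\delta/(\nu M)$. Also, $\|W\|$ grows by at most $r$ per iteration. The iterates and the subproblem data can therefore be rounded to $O(\log(\nu M/\varepsilon))$ bits. For rational quadratic data, the corollary then bounds the running time on a Turing machine, up to factors polynomial in the input length and $\log(1/\varepsilon)$.

## 5 A conditional lower bound

Apart from the notation of Section 2, the symbols in this section are local to it. Consider the problems

$$\min\Big\{q_0(x)+\sum_is_i;\ \ \pm q_i(x)\le s_i\le1,\ \ \|x\|_\infty\le1\Big\}, \tag{Q}$$

where each $q_i$, including $q_0$, is a rational quadratic whose coefficients have absolute sum at most $1/48$. This is (P) with diagonal $G$. Let $n$ be the total number of variables.

The point $x=0$, $s_i=1/2$ is feasible. From any point with $\theta\le1$, the step $d$ to this point satisfies $\|d\|\le2\sqrt n$ and $G+DG\,d\preceq-I/4$. Hence

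$$\operatorname{tr}Y\le4|Y\cdot G|+8\sqrt n\,\|DG^\top Y\|\qquad(Y\succeq0). \tag{12}$$

So (H) and (3) hold with $M$ polynomial in $n$, and Corollary 10 applies to (Q).

We use two assumptions.

**(C1)** For each $\beta>0$ there is a clause width for which satisfiability of CNF formulas in $v$ variables has no bounded-error algorithm with running time $O(2^{(1-\beta)v})$. This is the randomized strong exponential time hypothesis; see [18].

**(C2)** There exist an indistinguishability obfuscator for circuits and an injective length-doubling pseudorandom generator, both secure against circuits of polynomial size.

Such an obfuscator runs in polynomial time and preserves the function computed. Its outputs on two equivalent circuits of equal size are computationally indistinguishable. See [19] for a construction.

Let $T=N^k$, where $N$ is a power of 8. A *line of size $\ell$*, with $\log_2T\le\ell\le N$, is a sequence $u_0,\dots,u_T$ of binary words of a common length at most $\ell$. It is presented by

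* the word $u_0$;
* a circuit $\mathcal S$ of size at most $\ell$ with $\mathcal S(t,u_t)=u_{t+1}$;
* a 3-CNF formula $\mathcal V$ with at most $\ell$ clauses, in the bits of $t-1$ and $u$, which for each $1\le t\le T$ is satisfied only by $u=u_t$.

The next lemma adapts the verifiable lines and the hybrid argument of Bitansky, Paneth and Rosen [2].

**Lemma 12.** *Assume (C1) and (C2), and fix $k$ and $\alpha\in(0,1/2)$. No randomized algorithm finds $u_T$ with probability $2/3$ in time $O(T^{1-\alpha})$ on all lines with $\ell\le N^\alpha$.*

*Proof.* Take a formula of fixed width, and add at most $3k$ variables so that its assignments are the integers $0,\dots,T-1$. Take a small fixed power of $N$ as the security parameter.

A pseudorandom generator $\Gamma$ yields a puncturable pseudorandom function $F$; see [22]. This means that for each argument there is a key which evaluates $F$ at all other arguments and leaves the missing value indistinguishable from uniform.

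For $0\le t\le T$, let $C(t,v)$ output $F(t+1)$ if $v=F(t)$ and $t$ is not a satisfying assignment. Otherwise it rejects. Pad $C$ to the size of the circuits used below, and obfuscate it.

Let $u_0$ encode $F(0)$. For $t\ge1$, let $u_t$ consist of $F(t)$ and all gate values of the obfuscated circuit on $(t,F(t))$, including those that compute $t$ from $t-1$. The formula $\mathcal V$ checks the gates and acceptance, and $\mathcal S$ evaluates the circuit twice. If the given formula is unsatisfiable, this is a line with $\ell\le N^\alpha$. The supposed algorithm then finds a value accepted at $T$.

Suppose instead that $t_0$ is a satisfying assignment. Let $C_j$ be $C$ modified to reject every $t\in[t_0,j]$. Then $C_{t_0}$ is equivalent to $C$. In $C_j$, the value $F(j+1)$ is used only in the test at $t=j+1$. Make three successive changes:

1. Puncture the key at $j+1$, and test $\Gamma(v)=\Gamma(F(j+1))$ with the right side hardwired. Since $\Gamma$ is injective, the circuit is equivalent.
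2. Replace $F(j+1)$ by a uniform seed.
3. Replace its image under $\Gamma$ by a uniform string.

Each change is indistinguishable, even given $F(0)$. With overwhelming probability the last string is outside the range of $\Gamma$, and the circuit is then equivalent to $C_{j+1}$.

The number $T$ is polynomial in the security parameter, and $C_T$ accepts nothing at $T$. Hence the algorithm, stopped at its time bound, finds an accepted value with negligible probability. This decides satisfiability in time $O(T^{1-\alpha})$ for every width, contrary to (C1). □

We now encode a line in a function all of whose approximate stationary points reveal $u_T$. Hubáček and Yogev [17] embedded such lines in continuous local search, and chains of gated terms appear in [3]. To obtain a sharp exponent, we need the smallest weight to be close to $1/T$. We therefore use $k$ levels, one for each digit of $t$ in base $N$. Below, $N$ is large in terms of $k$, and all constants in $O(\cdot)$ are absolute.

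Fix three $C^1$ piecewise polynomial functions with rational data, each equal to a constant outside a compact set:

* $b$ is even and nonincreasing on $[0,\infty)$, with $b=1$ on $[0,\frac12]$ and $b=0$ on $[1,\infty)$;
* $\pi(t)=16\operatorname{dist}(t,\{0,1\})^2$ when this distance is at most $\frac14$, and $\pi\ge1$ elsewhere;
* $a(t)=t$ on $[-2,2]$, with $|a|\le3$ and $|a'|\le1$ everywhere.

The function $\sigma(t)=b(2t-2)$ rounds numbers that lie within $\frac14$ of $0$ or $1$. We apply it componentwise. Put

$$\Pi(z,v)=\sum_i\big(z_i^2-2v_ia(z_i)\big).$$

For binary $v$,

$$\partial_{z_i}\Pi\ \text{ has the sign of }z_i-v_i,\qquad|\partial_{z_i}\Pi|\ge2\min\{|z_i-v_i|,1\}. \tag{13}$$

Level $j\in\{1,\dots,k\}$ has $N$ *cells* $z_{j1},\dots,z_{jN}$, which are real vectors of the length of a word, and a *pointer* $p_j\in\mathbb R^{\log_2N}$. Write $[d]$ for the binary code of $d\in\{0,\dots,N-1\}$. Let $\widetilde{\mathcal V}$ count the violated clauses, each clause being written as a product of at most three factors $t$ or $1-t$. Define

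$$e_{ji}=\sum_l\pi((z_{ji})_l)+\widetilde{\mathcal V}\big(\sigma(p_k),\dots,\sigma(p_{j+1}),[i-1],[N-1],\dots,[N-1];\ \sigma(z_{ji})\big),$$

$$\chi_{ji}=b(2e_{ji}),\qquad\hat z_{ji}=\chi_{ji}\,\sigma(z_{ji}),$$

$$P_{ji}=b\Big(\sum_{l\le i}(1-\chi_{jl})\Big),\qquad o_j=\sum_{d=0}^{N-1}(P_{jd}-P_{j,d+1})[d].$$

When all $\chi_{ji}$ are binary, let $d_j$ be the number of leading ones in $\chi_{j1},\dots,\chi_{jN}$. If $d_j<N$, then $o_j=[d_j]$.

Let $\Lambda\in[C_0\ell,8C_0\ell]$ be a power of 8, where $C_0$ is a large constant. Set

$$\Psi_j=-\sum_i(1-e_{ji})_+^2+\frac1\Lambda\Pi(p_j,o_j)+\frac1{N\Lambda}\sum_i\Pi(z_{j+1,i},\hat z_{jN}),$$

omitting the last sum when $j=k$.

Level 0 simulates a NAND circuit of size $N^{O(1)}$ whose inputs are constants and all the $\chi_{ji}$ and $\hat z_{ji}$. When every $d_j<N$, the circuit computes $t=\sum_jd_jN^{j-1}$ and outputs $\mathcal S(t,u)$ on distinct gates. Here $u=\hat z_{j,d_j}$ for the least $j$ with $d_j>0$, and $u=u_0$ if $t=0$.

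Number the gates topologically and give gate $g$ a real variable $w_g$. Let $\tau_g$ be one minus the product of its inputs, an earlier gate $g'$ being read as $\sigma(w_{g'})$. Put

$$P_g=b\Big(\sum_{g'<g}\big(1-b(4(w_{g'}-\tau_{g'}))\big)\Big),$$

$$\Psi_0=\sum_g\big[w_g^2-2P_g(\tau_ga(w_g)+3)\big]+\frac1{N\Lambda}\sum_i\Pi(z_{1i},\sigma(w_{\rm out})).$$

For a large integer constant $c_0$, define

$$E_j=(N\Lambda^2)^{j-k}\quad(j\ge1),\qquad E_0=E_1N^{-c_0},\qquad\eta=N^{-c_0-4},\qquad\Psi=\sum_{j=0}^kE_j\Psi_j.$$

Note that $\Psi_j$ involves only variables of levels at least $j$. Fix an integer $R\ge6$ such that $a$ and $\pi$ are constant outside $[-R,R]$.

**Lemma 13.** *Suppose that every coordinate $v$, of level $j$, satisfies*

$$\operatorname{sign}(v)\,\partial_v\Psi\le\eta E_j,\qquad\text{and}\qquad|\partial_v\Psi|\le\eta E_j\ \text{ if }|v|\le R. \tag{14}$$

*Then $\|z_{kN}-u_T\|<1/8$.*

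*Proof.* If $|v|>R$, only the term in $v^2$ varies with $v$. Its coefficient exceeds $\eta E_j$, contrary to (14). So the two-sided bound holds for all coordinates.

Call level $j$ *settled* if, for every $l>j$, the $\chi_{li}$ are binary, $d_l<N$ and $\sigma(p_l)=[d_l]$. Level $k$ is settled.

1) *Cells.* Let $j\ge1$ be settled. The *target* of the cell $z=z_{ji}$ is $u=u_t$, where $t=\sum_{l>j}d_lN^{l-1}+iN^{j-1}$.

If $e_{ji}<1$, then $\sigma(z)$ is binary and violates no clause, so it equals $u$. Consequently, as functions of $z$,

$$\min\{e_{ji},1\}=\min\{16\|z-u\|^2,1\},\qquad\hat z_{ji}=\chi_{ji}u.$$

Put $\bar u=\hat z_{j-1,N}$ if $j>1$, and $\bar u=\sigma(w_{\rm out})$ if $j=1$. Then

$$\nabla_z\Psi=32\vartheta\,(z-u)+\frac{E_{j-1}}{N\Lambda}\nabla_z\Pi(z,\bar u),\qquad\vartheta=2E_j(1-e_{ji})_++2b'(2e_{ji})\frac{\partial\Psi}{\partial\chi_{ji}}. \tag{15}$$

The arguments of $b$ in $P_{jd}$ are monotone in $d$. Each component of $\partial o_j/\partial\chi_{ji}$ is therefore bounded by $\max|b'|$ plus the total variation of $b'$. Including the dependence through $\hat z_{ji}$, we get, at every point,

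$$|\partial\Psi_j/\partial\chi_{ji}|=O(\ell/\Lambda),\qquad|\partial\Psi_0/\partial\chi_{ji}|\le N^{O(1)}. \tag{16}$$

Suppose that $\frac14\le e_{ji}\le\frac12$. For large $C_0$ and $c_0$, (16) gives $\vartheta\ge E_j/2$. The first term of (15) then has norm at least $2E_j$, and the second at most $E_j$. This contradicts (14). Hence $e_{ji}<\frac14$ or $e_{ji}>\frac12$, and all $\chi_{ji}$ are binary.

2) *Pointers.* Suppose also that $d_j<N$. For $1\le l<j$, the function $\Psi_l$ depends on $p_j$ only through the $N$ quantities $e_{li}$. By (16) we have $\partial\Psi_l/\partial e_{li}=O(1)$, and each partial derivative of $e_{li}$ in $p_j$ is $O(\ell)$.

The lower levels thus contribute $O(E_j\ell/\Lambda^2)+E_0N^{O(1)}$ to each component of $\nabla_{p_j}\Psi$. The remaining term is $(E_j/\Lambda)\nabla\Pi(p_j,[d_j])$. By (13) and (14), $\|p_j-[d_j]\|_\infty\le\frac14$. So level $j-1$ is settled.

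3) *Gates.* Suppose that level 0 is settled, so that the circuit has binary inputs. Let $g$ be the first gate with $|w_g-\tau_g|>\frac18$, if there is one. Then $\tau_g$ is the correct binary value and $P_g=1$.

Regard the later summands of $\Psi_0$ as functions of $w_g$. They vanish when $|w_g-\tau_g|\ge\frac14$. On the remaining interval $\sigma(w_g)$ is constant, so they are nondecreasing in $|w_g-\tau_g|$. The $\Pi$-terms contribute $O(1/\Lambda)$ to the derivative. By (13), $|\partial_{w_g}\Psi_0|\ge\frac14-O(1/\Lambda)$, which contradicts (14). Thus $\sigma(w_{\rm out})$ is the correct output.

4) *Conclusion.* Suppose that $d_k<N$, and take the least settled level $j\ge1$ with $d_j<N$. By 2), level $j-1$ is settled. So either $j=1$ or $d_{j-1}=N$.

In both cases $\bar u$ equals the target $u$ of the cell $z=z_{j,d_j+1}$. This cell has $e_{j,d_j+1}>\frac12$, so $\vartheta\ge0$ and $\|z-u\|>\frac18$. By (13), the two terms of (15) have the same sign in each coordinate. Hence

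$$\|\nabla_z\Psi\|\ge\frac{E_{j-1}}{4N\Lambda}>\sqrt\ell\,\eta E_j,$$

a contradiction. Therefore $d_k=N$ and $e_{kN}<\frac14$. □

Let $\psi(t)=1/(1+t^2)$. A *network* is a list of values $\psi(t_g)$, where each $t_g$ is affine in the variables and the earlier values. Its output is an affine function of these values.

**Lemma 14.** *In time $N^{O(1)}$ one can construct functions $\widehat\Psi_j$, of the same variables as $\Psi_j$, with $\|\nabla\widehat\Psi_j-\nabla\Psi_j\|_\infty\le\eta/8$ everywhere. Each is a quadratic plus the output of a network. The networks have depth $O(1)$, and their sizes and all coefficients are at most $N^{O(1)}$.*

*Proof.* Apart from its diagonal quadratic part, $\Psi_j$ is a composition of bounded depth of affine maps, fixed univariate functions and products of bounded factors. The depth does not depend on $k$, because the pointers are independent variables. Write the products as differences of squares. Cut off the square and $(1-t)_+^2$ outside the ranges in which they are used. Every univariate function is then a constant plus a compactly supported function with Lipschitz derivative.

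Convolving such a function with the Poisson kernel of width $\epsilon$ changes it and its derivative by $O(\sqrt\epsilon)$, uniformly on $\mathbb R$. A Riemann sum of mesh $\epsilon^4$, with rounded coefficients, adds an error $O(\epsilon)$. The result is a constant plus a combination of $O(\epsilon^{-4})$ functions $\psi((t-t_i)/\epsilon)$.

By the chain rule, the total error in the gradient is at most $N^{O(1)}\sqrt\epsilon$. Take $\epsilon=N^{-c}$ with $c$ large. □

The next reduction produces the exponent $3/2$. As in [11], optimality conditions carry out the chain rule backwards through a circuit. Here this is done by the multipliers of quadratic constraints, and a level of weight $E$ is placed at the length scale $E^{1/3}$.

**Lemma 15.** *There is an absolute constant $c$ with the following property. From a line one can construct, in time $N^c$, an instance of (Q) and a tolerance $\varepsilon$ with*

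$$1/\varepsilon\le T^{2/3}\ell^{2k}N^c,$$

*such that $u_T$ is obtained by scaling and rounding coordinates of any $\varepsilon$-critical point.*

*Proof.* 1) *The instance.* For each node $g$ of the network of $\widehat\Psi_j$, introduce a complex variable $\omega_g$, counted as two real coordinates of level $j$. Replace $\psi(t_g)$ by $\operatorname{Re}\omega_g$ everywhere, so that $\widehat\Psi_j$ becomes a quadratic $Q_j$. The residual

$$r_g=(1+\mathrm it_g)\omega_g-1$$

is also quadratic, and $r_g=0$ implies $\operatorname{Re}\omega_g=\psi(t_g)$.

Put $A_j=E_j^{1/3}$, which is rational. For each coordinate $v$ of level $j$, set $x_v=A_jv/(2R)$. Let $r_i$ run over the real and imaginary parts of the residuals, and define

$$q_i=A_j^2r_i/R_1\quad(r_i\text{ of level }j),\qquad q_0=\sum_jE_jQ_j/R_2.$$

Expressions of level $j$ contain only variables of levels $l\ge j$, for which $A_l\ge A_j$. Hence suitable $R_1\le R_2$ of size $N^{O(1)}$ give the coefficient bounds of (Q). We enlarge $R_2$ below. For a small $\zeta=N^{-O(1)}$, put

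$$\varepsilon'=\frac{\zeta A_0^2}{5R_2},\qquad\varepsilon=\frac{\varepsilon'}{21n}.$$

Since $1/E_0\le T\Lambda^{2k}N^{c_0}$, the bound on $1/\varepsilon$ holds.

2) *The optimality conditions.* Consider an $\varepsilon$-critical point. By (12), $\operatorname{tr}Y\le20n$. With (2), this shows that each scalar constraint times its multiplier has absolute value at most $\varepsilon'$.

Let $Y_i^\pm$ be the multipliers of $\pm q_i\le s_i$. Stationarity in $s_i$ makes one of them at least $\frac13$, so $s_i\le|q_i|+3\varepsilon'\le\frac12$. The multiplier of $s_i\le1$ is then at most $2\varepsilon'$, and $|Y_i^++Y_i^--1|\le3\varepsilon'$. Thus $y_i=Y_i^+-Y_i^-$ satisfies $|y_i|\le2$ and $y_iq_i\ge|q_i|-5\varepsilon'$.

Put $\rho_j=R_2/(R_1A_j)$ and $\lambda_i=\rho_jy_i$. Then

$$|\lambda_i|\le2\rho_j,\qquad\lambda_ir_i\ge\rho_j(|r_i|-\zeta). \tag{17}$$

Combine the two multipliers of node $g$ into a complex number $\lambda_g$, and set

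$$\mathcal H=R_2\Big(q_0+\sum_iy_iq_i\Big)=\sum_jE_j\Big[Q_j+\sum_{g\text{ of level }j}\operatorname{Re}(\bar\lambda_gr_g)\Big].$$

A bound on $x_v$ with slack at least $\frac12$ has multiplier at most $2\varepsilon'$. Stationarity in $x_v$ therefore gives

$$\operatorname{sign}(v)\,\partial_v\mathcal H\le\zeta E_j,\qquad\text{and}\qquad|\partial_v\mathcal H|\le\zeta E_j\ \text{ if }|v|\le R. \tag{18}$$

3) *The network.* Fix a node of level $j$ and drop its index. Let $\xi$ be the derivative, with respect to $\operatorname{Re}\omega$, of $Q_j$ and the terms of the later nodes. In complex notation, the gradient of $\mathcal H/E_j$ in $\omega$ is $(1-\mathrm it)\lambda+\xi$.

Suppose that $\rho_j\ge4(|\xi|+1)$. Take the inner product of this gradient with $\omega$. Using (17), (18) and $|r|\ge|\omega|-1$, we obtain

$$\rho_j(|\omega|-4)\le\operatorname{Re}\big(\bar\lambda(r+1)\big)\le(|\xi|+1)|\omega|.$$

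Hence $|\omega|\le6\le R$, and (18) gives $|(1-\mathrm it)\lambda+\xi|\le2\zeta$. So $|\lambda|\le\rho_j/4$, and (17) gives $|r|\le2\zeta$. Since $\psi'(t)=\operatorname{Re}(-\mathrm i/(1+\mathrm it)^2)$, it follows that

$$\operatorname{Re}\omega=\psi(t)+O(\zeta),\qquad\partial_t\operatorname{Re}(\bar\lambda r)=\xi\,\psi'(t)+O\big((|\xi|+1)\zeta\big). \tag{19}$$

Apply this argument from the last layer to the first. The depth is bounded, so (19) gives $|\xi|\le N^{O(1)}$ at every node, with a bound independent of $R_2$. Taking $R_2/R_1$ to be a large fixed power of $N$ justifies the supposition on $\rho_j$ at every layer.

Up to their error terms, the relations (19) are the evaluation of the network and the chain rule for its gradient. Both $\psi$ and $\psi'$ are bounded and Lipschitz. Therefore, in the original variables, the partial derivatives of the $j$th bracket in $\mathcal H$ differ from those of $\widehat\Psi_j$ by at most $N^{O(1)}\zeta$.

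A variable of level $j$ occurs only in brackets $l\le j$, and $\sum_{l\le j}E_l\le2E_j$. For small enough $\zeta=N^{-O(1)}$, Lemma 14 and (18) imply (14). Lemma 13 completes the proof. □

**Theorem 16.** *Assume (C1) and (C2), and let $D,\beta>0$. No randomized algorithm, given an instance of (Q) of encoding length $S$ and $\varepsilon\in(0,1)$, returns an $\varepsilon$-critical point with probability at least $2/3$ in time $O(S^D\varepsilon^{-3/2+\beta})$.*

*Proof.* We may assume that $\beta<1$. Apply such an algorithm to the instance of Lemma 15, for a line with $\ell\le N^{1/(2k)}$. Including the construction, it finds $u_T$ in time

$$O\big(T^{1-2\beta/3}N^{cD+2c+2}\big).$$

The constant $c$ does not depend on $k$, and $N=T^{1/k}$. For a large fixed $k$, the time is $O(T^{1-\beta/3})$. This contradicts Lemma 12 with $\alpha=\min\{\beta/3,1/(2k)\}$. □

## 6 Conclusions

Under (H), one linear semidefinite program per iteration suffices to reach the exponent $3/2$ for general nonlinear semidefinite programming. Uniform MFCQ and a feasible start turn the output into an approximate KKT point, without nondegeneracy or strict complementarity. Under (C1) and (C2), this exponent cannot be lowered on the class (Q). The data of that class are explicit quadratics, so higher derivatives cannot help.

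The lower bound is conditional, and both bounds refer to the residuals of Definition 1. The algorithm needs the constant $M$ and uses a fixed radius, and we have not tested it numerically. It remains open whether the factor $\sqrt\nu$ and the logarithm can be removed, and whether a filter can select the radius without losing the bound.
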